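# On Multiple Quantum Hypothesis Testing via a Tunable Loss: The Closest-Pair Rule Stops at ν = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian testing of $M\ge3$ finite-dimensional quantum states under the tunable $\nu$-loss, $0<\nu\le\infty$. We show that the error exponent equals that of the closest pair, for all choices of states, if and only if $\nu\ge1/2$. In that range the optimal risk is bounded by the sum of the pairwise risks, up to a constant depending only on $M$ and $\nu$. For $\nu<1/2$ we characterize the risk up to such a constant, and prove that the exponent is at least $\max\{2\nu,1/(M-1)\}$ times the closest-pair exponent. An explicit family of states shows that this factor cannot be improved when $M=3$ or $\nu\ge1/M$.

## I. Introduction

In a Bayesian test among finitely many distributions, the error probability decays with the exponent of the two distributions that are hardest to tell apart [1]. We call this the *closest-pair rule*. For quantum states, different pairs call for incompatible measurements, and the rule is much harder to prove. It was conjectured by Nussbaum and Szkoła [2] and proved by Li [3]. Audenaert and Mosonyi [4] conjectured a dimension-free one-shot form. Cheng and Liu [5] proved it, and Lee and Lami [6] found the best universal constant. All of these results concern the $0$-$1$ loss.

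The tunable loss of Liao *et al.* [7] scores the probability that a decision rule assigns to the true hypothesis. It includes the soft $0$-$1$ loss ($\nu=\infty$) and the log-loss ($\nu=1$). Its extension to $\nu<1$ [8] includes the exponential loss ($\nu=1/2$). Kamatsuka [9] used it to test two classical hypotheses for $\nu\ge1$, and bounded the Bayesian exponent from below. In that setting the exponent is in fact the Chernoff information. This follows from inequality (1) below for $\nu>1$ and from Kanaya and Han [10] for $\nu=1$; see also [11].

We ask how far the Bayesian theory of [9] extends to several hypotheses, quantum states and all $\nu>0$. Our results are the following.

- For $\nu\ge1/2$, the risk is comparable to the sum of the pairwise risks, with constants depending only on $M$ and $\nu$ (Theorem 1). The new range is $1/2\le\nu\le1$.
- For $\nu<1/2$, the risk is determined up to such constants by the pairwise fidelities and by $M$ quantities that compare one state with all the others (Theorem 2).
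- For every $\nu<1/2$ and $M\ge3$, the closest-pair rule fails. The worst ratio of the true exponent to the closest-pair exponent is exactly $\max\{2\nu,1/2\}$ for $M=3$, and exactly $2\nu$ whenever $1/M\le\nu<1/2$ (Theorem 3).

Failures of pairwise formulas are known in *composite* quantum testing [12], [13], where the states within one hypothesis need not be distinguished. In our problem every pair enters the comparison, and for the $0$-$1$ loss no failure is possible.

## II. Preliminary

All Hilbert spaces are finite-dimensional. A measurement is a finite family $E=(E_y)$ of positive semidefinite matrices with sum $I$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $M$ and $\nu$. For matrices this refers to the semidefinite order. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

### A. Multiple quantum hypothesis testing

An *ensemble* is a tuple $\mathbf A=(A_1,\dots,A_M)$ of positive semidefinite matrices, for example states multiplied by their priors. Its minimal error probability is $P_e(\mathbf A):=\min_E\sum_i\operatorname{Tr}A_i(I-E_i)$.

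**Proposition 1** ([5, Thm 3.1]). Every ensemble satisfies $P_e(\mathbf A)\le8\sum_{i<j}P_e(A_i,A_j)$.

**Definition 1** (Measured affinity). For $0<\nu<1$ and $A,B\ge0$, let
$$Q^E_\nu(A,B):=\sum_y(\operatorname{Tr}AE_y)^{1-\nu}(\operatorname{Tr}BE_y)^\nu,\qquad Q_\nu(A,B):=\inf_EQ^E_\nu(A,B).$$

**Proposition 2** ([14]). $Q_{1/2}(A,B)$ equals the fidelity $F(A,B):=\|A^{1/2}B^{1/2}\|_1$.

### B. Tunable loss

**Definition 2** ($\nu$-loss [7], [8]). Assigning probability $p\in(0,1]$ to the true hypothesis costs
$$\ell_\nu(p):=\frac{\nu}{\nu-1}\left(1-p^{(\nu-1)/\nu}\right),$$
with $\ell_1(p):=-\log p$ and $\ell_\infty(p):=1-p$.

The loss is nonnegative and decreasing in $p$. For $1<\nu<\infty$,
$$1-p\le\ell_\nu(p)\le\frac{\nu}{\nu-1}(1-p).\tag{1}$$
For $\nu\le1$ it is unbounded. For $\nu<1$ we put $s:=(1-\nu)/\nu$, so that $\ell_\nu(p)=(p^{-s}-1)/s$.

## III. Multiple Quantum Hypothesis Testing via a Tunable Loss

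A *test* consists of a measurement $E$ and, for each outcome $y$, a probability vector $\delta_y$ on $\{1,\dots,M\}$ with positive entries. Allowing zero entries, with $0\cdot\infty=0$, would not change the infimum below.

**Definition 3** (Optimal $\nu$-risk).
$$R_\nu(\mathbf A):=\inf_{E,\delta}\sum_{i,y}\operatorname{Tr}(A_iE_y)\,\ell_\nu(\delta_y(i)).$$

For two commuting states and $\nu\ge1$, this is the minimal $\nu$-Bayesian error of [9]. Also, $R_\infty=P_e$.

**Definition 4** (Error exponents). For states $\rho_1,\dots,\rho_M$, let
$$D_\nu(\rho_1,\dots,\rho_M):=\liminf_{n\to\infty}-\frac1n\log R_\nu(\rho_1^{\otimes n},\dots,\rho_M^{\otimes n}).$$
We abbreviate this to $D_\nu$ and put $D_\nu^{\rm pair}:=\min_{i<j}D_\nu(\rho_i,\rho_j)$. Let $c_M(\nu)$ be the infimum of $D_\nu/D_\nu^{\rm pair}$ over all $M$-tuples of states, in any finite dimension, with $0<D_\nu^{\rm pair}<\infty$.

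We omit the priors because fixed positive priors change the risk by a bounded factor.

**Lemma 1.** For all $\nu$ and $i\ne j$, we have $R_\nu(\mathbf A)\ge R_\nu(A_i,A_j)$. For $\nu\le1/2$,
$$R_\nu(\mathbf A)\asymp\inf_E\sum_{i\ne j}Q_\nu^E(A_i,A_j).\tag{2}$$

*Proof.* For the first claim, use $(\delta_y(i),1-\delta_y(i))$ as the decision for the pair.

For (2), fix an outcome and put $a_i=\operatorname{Tr}A_iE_y$. By Hölder's inequality,
$$\inf_\delta\sum_ia_i\ell_\nu(\delta(i))=\frac1s\Big\{\Big(\sum_ia_i^\nu\Big)^{1/\nu}-\sum_ia_i\Big\}.$$
By homogeneity and symmetry, assume $1=a_1\ge a_2\ge\dots\ge a_M$. Let $t=\sum_{i\ge2}a_i^\nu$, so that $\sum_{i\ge2}a_i\le t\le M-1$. The expression in braces lies between $t/\nu-t$ and $(1+t)^{1/\nu}-1$. It is therefore comparable to $t$, and hence to $a_2^\nu$. Since $\nu\le1/2$, we have $a_2^\nu=\max_{i\ne j}a_i^{1-\nu}a_j^\nu$. Summing over the outcomes gives (2). ∎

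## IV. Main Results

We first give the range in which pairs determine the risk, then the description that applies outside it, and finally the size of the gap.

**Theorem 1.** Let $\nu\in[1/2,\infty]$. Every ensemble satisfies
$$R_\nu(\mathbf A)\asymp\sum_{i<j}R_\nu(A_i,A_j).$$
In particular, $D_\nu=D_\nu^{\rm pair}$.

**Remark 1.** At $\nu=1$, the theorem bounds the least conditional entropy of the hypothesis given a measurement outcome by its pairwise counterparts. At $\nu=1/2$, it says that
$$\inf_E\sum_{i<j}Q^E_{1/2}(A_i,A_j)\lesssim\sum_{i<j}F(A_i,A_j).$$
Up to a factor depending on $M$, this reverses the inequality between the measured and Uhlmann average pairwise fidelities in [15, Prop 5.44].

*Proof.* See Appendix A. ∎

**Theorem 2.** Let $\nu\in(0,1/2)$ and $\bar A_i:=\sum_{j\ne i}A_j$. Every ensemble satisfies
$$R_\nu(\mathbf A)\asymp\sum_{i<j}F(A_i,A_j)+\sum_iQ_\nu(A_i,\bar A_i).\tag{3}$$

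**Remark 2.** Each term on the right is optimized over its own measurement. The theorem says that one measurement comes within a constant factor of their sum.

*Proof.* See Appendix B. ∎

**Theorem 3.** Let $\nu\in(0,1/2)$ and $M\ge3$. All $M$-tuples of states satisfy
$$\max\Big\{2\nu,\frac1{M-1}\Big\}D_\nu^{\rm pair}\le D_\nu\le D_\nu^{\rm pair}.\tag{4}$$
Moreover,
$$c_3(\nu)=\max\Big\{2\nu,\frac12\Big\},\qquad c_M(\nu)\le\max\Big\{2\nu,\ \nu+\frac{1-\nu}{M-1}\Big\}.\tag{5}$$
In particular, $c_M(\nu)=2\nu$ for $1/M\le\nu<1/2$.

*Proof.* See Appendix C. ∎

**Corollary 1.** Fix $M\ge3$. The equality $D_\nu=D_\nu^{\rm pair}$ holds for all $M$-tuples of states if and only if $\nu\ge1/2$. Furthermore, $\inf_{M\ge3}c_M(\nu)=\min\{1,2\nu\}$ for every $\nu$.

**Remark 3.** The failure requires noncommuting states. For commuting states, measuring in a common eigenbasis minimizes every term in (2) at once. Together with Theorem 1, this gives the closest-pair rule for all $\nu$.

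The upper bounds in (5) come from the following family.

**Example 1.** Fix $\nu<1/2$, $m:=M-1\ge2$, an integer $N\ge1$ and a small $\varepsilon>0$. For $0\le l\le N$, put
$$t_l:=1-\frac lN,\qquad u_l:=\frac{1-(1-\nu)t_l}{\nu},\qquad w_l:=\begin{cases}t_l,&m=2,\\1,&m\ge3.\end{cases}$$
Take a space with orthonormal basis $x$, $z_j$, $g_{jl}$, where $1\le j\le m$ and $0\le l<N$. Let
$$b_{jl}:=\varepsilon^{-t_l/2}g_{jl}\quad(l<N),\qquad b_{jN}:=0,\qquad f_{jl}:=x-b_{jl}.$$
Writing $[v]:=vv^*$, define for $1\le j\le m$
$$\sigma_j:=\sum_{l=0}^N\varepsilon^{u_l+t_l}[f_{jl}]+\sum_{i\le m,\ i\ne j}\ \sum_{l=0}^{N-1}\varepsilon^{w_l+t_l}[b_{il}].$$
The trace of $\sigma_j$ tends to $0$ with $\varepsilon$. For small $\varepsilon$ we therefore obtain states
$$\rho_j:=\sigma_j+(1-\operatorname{Tr}\sigma_j)[z_j]\quad(j\le m),\qquad\rho_M:=[x].$$
Each pair of these states can be separated well by measuring the copies one at a time. However, $\sum_{j\le m}\rho_j^{\otimes n}$ dominates a comparatively large multiple of $\rho_M^{\otimes n}$, and this limits every joint test.

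## V. Conclusion

For three or more quantum states, the closest-pair rule extends from the $0$-$1$ loss exactly as far as the exponential loss $\nu=1/2$. Below that value we determined the worst ratio of exponents for $M=3$ and for $\nu\ge1/M$. For $M\ge4$ and $\nu<1/M$, our bounds on $c_M(\nu)$ differ by at most $\nu$, and the exact value remains open. We have not optimized the constants in Theorems 1 and 2.

## Appendix A: Proof of Theorem 1

The lower bound follows from Lemma 1. For $\nu>1$, the upper bound follows from (1) and Proposition 1. So let $1/2\le\nu\le1$.

We encode the pairwise tests in matrices $L_i$, and then build one test whose expected loss under hypothesis $i$ is controlled by $L_i$. Separating nearly orthogonal spectral subspaces is an idea from [2], [3]. The use of dual vectors with an inconclusive outcome comes from unambiguous discrimination [16].

Put $h(r)=r^{-s}$ if $\nu<1$, and $h(r)=1+\log(1+1/r)$ if $\nu=1$. Because $\nu\ge1/2$, the function $h$ is operator decreasing on $(0,\infty)$, and
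$$1\le h(r)\le2/r\quad(0<r\le1),\qquad h(0+)=\infty.$$
For $0<r\le1/2$ we have
$$\ell_\nu(1-r)\asymp r,\qquad\ell_\nu(r)\asymp\ell_\nu\big(r/(M-1)\big)\asymp h(r).\tag{6}$$

**Step 1: The pairwise tests.** Choose any test for each pair. By Naimark dilation, with one ancilla per pair, we may assume that all their measurements are projective on a common space. A test on this larger space compresses to a test on the original space with the same risk.

Fix a pair $\{i,j\}$ with measurement $(E_y)$. Let $r_y\in(0,1/2]$ be the smaller of the two probabilities reported at $y$, and let $T=\sum_yr_yE_y$. Let $P_{ij}$ be the sum of the projections whose outcomes favor $i$, breaking ties so that $P_{ij}+P_{ji}=I$. Define the positive definite matrices
$$X_{ij}:=TP_{ij}+h(T)P_{ji},\qquad L_i:=\sum_{j\ne i}X_{ij}.$$
By (6), $\sum_i\operatorname{Tr}A_iL_i$ is at most a constant times the total risk of the chosen tests. It thus suffices to show that $R_\nu(\mathbf A)\lesssim\sum_i\operatorname{Tr}A_iL_i$.

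Since $h(T)\ge I$ and $h$ is operator decreasing,
$$P_{ji}\le L_i,\qquad P_{ij}h(L_i)P_{ij}\le P_{ij}h(X_{ij})P_{ij}=h(T)P_{ij}\le L_j.\tag{7}$$

**Step 2: A joint measurement.** Choose $\theta>0$, depending only on $M$ and $\nu$, with $\theta\le1/(16M^2)$ and $h(\theta)\ge6M$. Let $V_i$ be the inclusion of the spectral subspace of $L_i$ for eigenvalues at most $\theta$. On the external direct sum of these subspaces, define
$$V:=(V_1\ \cdots\ V_M),\qquad\Lambda:=\bigoplus_iV_i^*L_iV_i,\qquad J:=h(\Lambda)^{1/2}.$$
Then $0<\Lambda\le\theta I$, $J^{-2}\le I/(6M)$ and $\|J\Lambda^{1/2}\|\le\sqrt2$.

Let $\Delta$ have blocks $\Delta_{ii}=0$ and $\Delta_{ij}=V_i^*P_{ij}V_j$ for $i\ne j$. The Gram matrix is
$$\Gamma:=V^*V=I+\Delta+\Delta^*.$$
By (7), each block of $B:=J\Delta\Lambda^{-1/2}$ has norm at most $1$, so $\|B\|\le M$. Now
$$J\Gamma J^{-1}-I=B\Lambda^{1/2}J^{-1}+J\Lambda^{1/2}B^*J^{-2},$$
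and each term on the right has norm at most $1/4$. Thus $\Gamma$ is invertible and $\|J\Gamma^{-1}J^{-1}\|\le2$.

Set $W:=I+\Delta-2M^2\Lambda$. Then
$$\Gamma-W^*W=4M^2\Lambda-(\Delta-2M^2\Lambda)^*(\Delta-2M^2\Lambda).$$
Since $\Delta^*\Delta\le M^2\Lambda$, the subtracted matrix is at most $(2M^2+8M^4\theta)\Lambda\le4M^2\Lambda$. Hence
$$0\le\Gamma-W^*W\le4M^2\Lambda.\tag{8}$$
Substituting $\Delta=J^{-1}B\Lambda^{1/2}$ also gives
$$\|JWJ^{-1}\|\le2,\qquad\|\Lambda^{1/2}W\Lambda^{-1/2}\|\le2.\tag{9}$$

Let $K:=W\Gamma^{-1}V^*$. Then $KV=W$, and (8) gives $K^*K\le V\Gamma^{-1}V^*\le I$. Let $\Pi_{i\lambda}$ project onto the $\lambda$-eigenspace of the $i$th block of $\Lambda$. Our test has the following outcomes:

- On $K^*\Pi_{i\lambda}K$, it assigns $1-\lambda$ to $i$ and $\lambda/(M-1)$ to each other hypothesis.
- On $I-K^*K$, it reports the uniform distribution.

**Step 3: The loss.** By (6), the expected loss on a vector $\psi$, when $j$ is true, is at most a constant times
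$$q_j(\psi):=\langle\psi,(I-K^*K)\psi\rangle+\|\Lambda^{1/2}K\psi\|^2+\sum_{i\ne j}\|(JK\psi)_i\|^2.$$
We claim that $q_j(\psi)\lesssim\langle\psi,L_j\psi\rangle$. The form $q_j$ is positive semidefinite, so $q_j(\psi+\psi')\le2q_j(\psi)+2q_j(\psi')$. The range of $V_j$ reduces $L_j$. We may therefore treat this range and its orthogonal complement separately.

First let $\psi=Vv$, with $v$ in block $j$. Then $K\psi=Wv$ and $\langle\psi,L_j\psi\rangle=\|\Lambda^{1/2}v\|^2$. The first term of $q_j$ is bounded using (8), and the second using (9). For the third, $(JWv)_i=(B\Lambda^{1/2}v)_i$ when $i\ne j$, and $\|B\|\le M$.

Next let $V_j^*\psi=0$, so that $\|\psi\|^2\le\theta^{-1}\langle\psi,L_j\psi\rangle$. The first two terms of $q_j$ are each at most $\|\psi\|^2$. For the third,
$$\|JK\psi\|=\|(JWJ^{-1})(J\Gamma^{-1}J^{-1})JV^*\psi\|\le4\|JV^*\psi\|.$$
Block $j$ of $JV^*\psi$ vanishes. For $i\ne j$, write $\psi=P_{ij}\psi+P_{ji}\psi$. The two inequalities in (7) give
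$$\|(JV^*\psi)_i\|\le\|L_j^{1/2}\psi\|+\|J\Lambda^{1/2}\|\,\|\psi\|\lesssim\|L_j^{1/2}\psi\|.$$

This proves the claim. Applying it to the eigenvectors of each $A_j$ yields $R_\nu(\mathbf A)\lesssim\sum_j\operatorname{Tr}A_jL_j$. ∎

## Appendix B: Proof of Theorem 2

**(Converse part).** For every measurement, the arithmetic–geometric mean inequality and the subadditivity of $t^\nu$ give
$$2Q_{1/2}^E(A_i,A_j)\le Q_\nu^E(A_i,A_j)+Q_\nu^E(A_j,A_i),\qquad Q_\nu^E(A_i,\bar A_i)\le\sum_{j\ne i}Q_\nu^E(A_i,A_j).\tag{10}$$
The lower bound in (3) follows from (2) and Proposition 2.

**(Direct part).** Put $\gamma:=\nu/(1-\nu)=1/s\in(0,1)$.

**Step 1: The separate measurements.** We use the following form of the variational expression for measured Rényi divergences [17]:
$$\inf_{X>0}\big(\operatorname{Tr}AX^{-\gamma}+\operatorname{Tr}BX\big)\le2Q_\nu(A,B).$$
To verify it, take $X=\sum_yx_yE_y$ with $x_y>0$. The operator Jensen inequality gives $X^{-\gamma}\le\sum_yx_y^{-\gamma}E_y$. Then apply $\inf_{x>0}(ax^{-\gamma}+bx)\le2a^{1-\nu}b^\nu$ at each outcome. The same argument works for $\nu=1/2$ and $\gamma=1$.

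Thus, for any $\eta>0$, there are positive definite matrices $X_i$ and $T_{ij}=T_{ji}^{-1}$ with
$$\operatorname{Tr}A_iX_i^{-\gamma}+\operatorname{Tr}\bar A_iX_i\le2Q_\nu(A_i,\bar A_i)+\eta,$$
$$\operatorname{Tr}A_iT_{ij}+\operatorname{Tr}A_jT_{ji}\le2F(A_i,A_j)+\eta.$$
Set $L_i:=X_i^{-\gamma}+\sum_{j\ne i}(T_{ij}+X_j)$. The left-hand sides above, summed over $i$ and over $i<j$ respectively, add up to $\sum_i\operatorname{Tr}A_iL_i$. It again suffices to prove $R_\nu(\mathbf A)\lesssim\sum_i\operatorname{Tr}A_iL_i$.

Define
$$Z_i:=L_i^{-1},\qquad Y_i:=\sum_{j\ne i}Z_j,\qquad G:=\Big(I+\sum_jZ_j\Big)^{-1},\qquad H_i:=G+Y_i.$$
For $j\ne i$ we have $Z_j\le T_{ij}$ and $Z_j\le X_i^{-1}$. Since $t^\gamma$ is operator monotone, we obtain
$$Y_i\le L_i,\qquad Y_i^\gamma\le ML_i,\qquad Y_i^{-1}\le L_j\ \ (j\ne i),\qquad G\le L_i.\tag{11}$$

**Step 2: An operator inequality.** We show that, with $\kappa:=5M$,
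$$\sum_i(I+\kappa H_i)^{-1}\le I.\tag{12}$$
Fix $i\ne j$, and write $Y=Y_i$ and $Z=Z_i$. From $G^{-1}=I+Y+Z$ we get $ZG-GZ=G(YZ-ZY)G$. Therefore
$$I=G+YG+GZ+GYZG-GZYG.$$
The matrices $Y^{1/2}G^{1/2}$, $Z^{1/2}G^{1/2}$ and $Y^{1/2}Z^{1/2}$ are contractions, the last by (11). Also, $G,Y\le H_i$ and $G,Z\le H_j$. Estimating the five terms separately gives
$$|\langle u,v\rangle|\le5\|H_i^{1/2}u\|\,\|H_j^{1/2}v\|$$
for all $u,v$. Hence any vectors $u_1,\dots,u_M$ satisfy
$$\Big\|\sum_iu_i\Big\|^2\le\sum_i\langle u_i,(I+\kappa H_i)u_i\rangle.$$
Take $u_i=(I+\kappa H_i)^{-1}v$. The right-hand side is then $a:=\sum_i\langle v,u_i\rangle$, and Cauchy–Schwarz gives $a\le\|v\|\sqrt a$. This proves (12).

**Step 3: A joint measurement.** Let
$$S_{ik}:=(I+\kappa H_i+4^kY_i^2)^{-1},\qquad k\ge0.$$
These matrices decrease with $k$. Choose $k_0$ with $2^{-\gamma k_0}I\le L_i$ for all $i$. By (12), the matrices
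$$E_{ik}:=S_{ik}-S_{i,k+1}\ \ (k<k_0),\qquad E_{ik_0}:=S_{ik_0},\qquad E_*:=I-\sum_iS_{i0}$$
form a measurement.

On outcome $(i,k)$, assign $1-2^{-\gamma k-1}$ to $i$ and divide the rest equally. On outcome $*$, report the uniform distribution. The contribution of hypothesis $j$ to the risk is at most a constant times the trace of $A_j$ against
$$E_*+\sum_k2^{-\gamma k}E_{jk}+\sum_{i\ne j}\sum_k2^kE_{ik}.\tag{13}$$

**Step 4: The loss.** For $\lambda>0$, splitting each sum at $2^k\lambda=1$ and using $0<\gamma<1$ gives
$$\sum_{k\ge0}\frac{2^k}{1+4^k\lambda^2}\le\frac4\lambda,\qquad\sum_{k\ge0}2^{-\gamma k}\min\{1,2^k\lambda\}\lesssim\lambda^\gamma.\tag{14}$$
Since $E_{ik}\le(I+4^kY_i^2)^{-1}$, the last term of (13) is at most $4\sum_{i\ne j}Y_i^{-1}\lesssim L_j$.

For the other terms, $E_*\le I-S_{j0}$, $E_{jk}\le I-S_{j,k+1}$ for $k<k_0$, and $2^{-\gamma k_0}E_{jk_0}\le L_j$. It remains to bound $\sum_k2^{-\gamma k}(I-S_{jk})$. For $C\ge0$,
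$$\langle v,(I-(I+C)^{-1})v\rangle=\min_u\big\{\|v-u\|^2+\langle u,Cu\rangle\big\}.$$
Apply this to $C=\kappa G+C_k$, where $C_k:=\kappa Y_j+4^kY_j^2$, and insert the vector $u$ that is optimal for $C_k$. Since $G\le I$, we have $\langle u,Gu\rangle\le2\langle v,Gv\rangle+2\|v-u\|^2$. Thus
$$I-S_{jk}\le2\kappa G+(1+2\kappa)\big(I-(I+C_k)^{-1}\big)\lesssim G+\min\{1,2^kY_j\},$$
where the minimum is applied to the eigenvalues. By (14) and (11),
$$\sum_{k\ge0}2^{-\gamma k}(I-S_{jk})\lesssim G+Y_j^\gamma\lesssim L_j.$$
So (13) is $\lesssim L_j$, as required. ∎

## Appendix C: Proof of Theorem 3

The inequality $D_\nu\le D_\nu^{\rm pair}$ follows from Lemma 1.

**(Direct part).** Let $A_i=\rho_i^{\otimes n}$. These have unit trace, so Hölder's inequality gives $Q_\nu^E(A_i,A_j)\le Q_{1/2}^E(A_i,A_j)^{2\nu}$. By (2), Theorem 1 at $\nu=1/2$, and (10),
$$R_\nu(\mathbf A)\lesssim R_{1/2}(\mathbf A)^{2\nu}\lesssim\Big(\sum_{i<j}F(A_i,A_j)\Big)^{2\nu}\lesssim\Big(\sum_{i<j}R_\nu(A_i,A_j)\Big)^{2\nu}.$$
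Hence $D_\nu\ge2\nu D_\nu^{\rm pair}$.

For the second bound, fix $i$ and form $M-1$ groups of $k=\lfloor n/(M-1)\rfloor$ copies, one group for each $j\ne i$. Measure the groups separately. Then $Q_\nu^E(A_i,A_j)$ is a product over the groups, and each factor is at most $1$. Keep only the factor from group $j$, and optimize that group's measurement for the pair $(i,j)$. By (10) and (2),
$$Q_\nu(A_i,\bar A_i)\le\sum_{j\ne i}Q_\nu(\rho_i^{\otimes k},\rho_j^{\otimes k})\lesssim\sum_{j\ne i}R_\nu(\rho_i^{\otimes k},\rho_j^{\otimes k}).$$
We also have $F(A_i,A_j)\lesssim R_\nu(A_i,A_j)$. Theorem 2 now gives $D_\nu\ge D_\nu^{\rm pair}/(M-1)$, which completes (4).

**(Converse part).** Use the states of Example 1. Constants in $O(\cdot)$ may depend on $M$, $N$ and $\nu$, but not on $\varepsilon$ or $n$. We have $t_l\le w_l\le1\le u_l$. Both $u_l$ and $u_l+t_l$ increase with $l$, and $u_0+t_0=2$. For every $a\in[t_l,1]$,
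$$(1-\nu)u_l+\nu a\ \ge\ \nu u_l+(1-\nu)a\ \ge\ 1.\tag{15}$$

**Step 1: The pairwise exponents.** For each pair we give a single-copy measurement whose affinity $Q_\nu^E$ is $O(\varepsilon)$ in both orders of the arguments.

For $\rho_j,\rho_k$ with $j,k\le m$, measure in the defining basis.

- The outcome $x$ has probability $O(\varepsilon^2)$ under both states.
- Each $z_i$ has probability zero under at least one of them.
- The outcomes $g_{jl}$ and $g_{kl}$ have probability $\varepsilon^{u_l}$ under one state and $\varepsilon^{w_l}$ under the other. By (15), each contributes at most $\varepsilon$.
- An outcome $g_{il}$ with $i\notin\{j,k\}$ exists only if $m\ge3$. It then has probability $\varepsilon$ under both states.

For $\rho_j,\rho_M$, apply the Gram–Schmidt process to $f_{j0},\dots,f_{jN}$, obtaining $v_0,\dots,v_N$. Measure these vectors and the complement of their span. The span contains $x$, so the complement contributes nothing. The span is orthogonal to $z_j$ and to every $b_{il}$ with $i\ne j$. Since $v_l\perp f_{jk}$ for $k<l$,
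$$\langle v_l,\rho_jv_l\rangle\le\sum_{k\ge l}\varepsilon^{u_k+t_k}\|f_{jk}\|^2=O(\varepsilon^{u_l}).$$
For $l<N$, write $v_l=\sum_{k\le l}a_kf_{jk}$. Then $\sum_k|a_k|^2\varepsilon^{-t_k}\le\|v_l\|^2=1$, so
$$|\langle x,v_l\rangle|^2=\Big|\sum_{k\le l}a_k\Big|^2\le\sum_{k\le l}\varepsilon^{t_k}=O(\varepsilon^{t_l}).$$
This bound also holds for $l=N$, since $t_N=0$. By (15), each outcome contributes $O(\varepsilon)$.

Repeating these measurements on every copy and applying (2) gives
$$D_\nu^{\rm pair}\ge\log(1/\varepsilon)-O(1).\tag{16}$$
Also, $D_\nu^{\rm pair}\le-\log F(\rho_1,\rho_M)<\infty$.

**Step 2: A lower bound on the joint risk.** Bounding a sum of tensor powers from below through a geometric mean is an idea from [13]. Here we apply it to each term of a telescoping decomposition of $x$. Define
$$e_0:=x-\sum_{j\le m}b_{j0},\qquad e_{jl}:=b_{j,l-1}-b_{jl}=f_{jl}-f_{j,l-1}\quad(1\le l\le N).$$
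These $1+mN$ vectors sum to $x$. For every $k\le m$, we also have $e_0=f_{k0}-\sum_{i\ne k}b_{i0}$. The inequality
$$[\psi_1+\dots+\psi_r]\le r([\psi_1]+\dots+[\psi_r])\tag{17}$$
therefore gives, for $j,k\le m$,
$$m\rho_k\ge\varepsilon^2[e_0],\qquad m\rho_j\ge\varepsilon^{u_l+t_l}[e_{jl}],\qquad m\rho_k\ge\varepsilon^{w_{l-1}+t_{l-1}}[e_{jl}]\quad(k\ne j).$$
Write these bounds as $m\rho_k\ge\varepsilon^{\beta_k(e)}[e]$.

For $e=e_0$, the average of $\beta_k(e)$ over $k$ is $2$. For $e=e_{jl}$, it is at most
$$\frac{u_l+t_l+(m-1)(w_l+t_l)}m+\frac2N.$$
The first fraction is affine in $l$, so it is largest at $l=0$ or $l=N$. All the averages are thus at most
$$\beta:=\max\Big\{2,\ \frac{1/\nu+(m-1)w_N}m\Big\}+\frac2N.$$

Expand $x^{\otimes n}$ into $(1+mN)^n$ products $e^{(1)}\otimes\dots\otimes e^{(n)}$. For each product, averaging shows that some $k$ satisfies $\sum_{r=1}^n\beta_k(e^{(r)})\le n\beta$. Hence
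$$[e^{(1)}\otimes\dots\otimes e^{(n)}]\le m^n\varepsilon^{-n\beta}\sum_{k\le m}\rho_k^{\otimes n}.$$
A second use of (17) gives
$$\sum_{k\le m}\rho_k^{\otimes n}\ge\tau^n\rho_M^{\otimes n},\qquad\tau:=\frac{\varepsilon^\beta}{m(1+mN)^2}.$$
It follows that $Q_\nu\big(\rho_M^{\otimes n},\sum_{k\le m}\rho_k^{\otimes n}\big)\ge\tau^{\nu n}$. By Theorem 2,
$$D_\nu\le\nu\beta\log(1/\varepsilon)+O(1).\tag{18}$$

Divide (18) by (16), let $\varepsilon\to0$, and then let $N\to\infty$. For $m=2$ we have $w_N=0$, so $c_3(\nu)\le\max\{2\nu,1/2\}$. For $m\ge3$ we have $w_N=1$, so $c_M(\nu)\le\max\{2\nu,\nu+(1-\nu)/m\}$. Together with (4), this proves (5). Finally, $\nu+(1-\nu)/(M-1)\le2\nu$ exactly when $\nu\ge1/M$. ∎
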